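# On the characteristic correlation functions of generic symmetric and Hermitian band matrices of fixed width at zero energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze Gaussian symmetric and Hermitian band matrices on tori of even side in dimension $d\ge3$, keeping the variance profile fixed while the volume grows. The profile is a reflection positive profile plus almost any member of an explicit family of small, exponentially decaying perturbations. We show that at zero energy the characteristic correlation function of every even order $k$ converges exactly to its GOE or GUE form, up to a scale factor $m\ge0$. This factor is positive if the band is wide enough in terms of $k$. For Hermitian matrices with $k\ge4$ and $m>0$, we also show that when the law of the matrix is weighted by $\det^k$, the eigenvalues near zero converge to the same point process as for the weighted GUE.

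## 1 Introduction

The moments of a random determinant, and more generally the averages $\mathbb E\prod_r\det(H+c_rId)$, are among the simplest quantities which detect the local spectral behavior of a random matrix $H$. For Hermitian Wigner matrices, their local limits were found by Götze and Kösters [9] for two determinants and by T. Shcherbina [17] for any even number. Beck, Lv, and Potechin [3] gave exact formulas for two determinants by splitting pairs of permutations into loops, necklaces, and a few other structures.

Their decomposition makes sense on any graph. For Gaussian entries, loops and necklaces together give an undirected cycle of length $\ell$ the weight $3+(-1)^\ell$ in the Hermitian case and $5+(-1)^\ell$ in the symmetric case. These are the loop weights of a spin system with a continuous symmetry, and such systems order on $\mathbb Z^d$ when $d\ge3$. This suggests that the GOE and GUE formulas should survive exactly when the complete graph is replaced by a lattice with interactions of fixed range. We prove this at zero energy for generic profiles and any even number of determinants.

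### 1.1 Symmetric and Hermitian band matrices

Throughout, $d\ge3$ and an even $k\ge2$ are fixed, $L\geq4$ is even, $\Lambda=(\mathbb Z/L\mathbb Z)^d$, and $n=L^d$. For lattice points, $|x|$ is the $\ell^1$ norm.

**Definition 1.** A kernel $S:\Lambda\to[0,\infty)$ which is even in each coordinate is *admissible* if the matrices
$$(S(x-y))_{x,y\in\Lambda}\qquad\text{and}\qquad(S(x-\theta y))_{x,y\in\Lambda_+}$$
are positive semidefinite. Here $\theta$ is any of the reflections $x_j\mapsto1-x_j$ and $\Lambda_+=\{1\le x_j\le L/2\}$. A summable profile $S:\mathbb Z^d\to[0,\infty)$ is admissible if its periodizations, also denoted by $S$, are admissible. For a profile, we write $\hat S$ for the Fourier transform and put
$$\sigma=\hat S(0),\qquad g(S)=\int_{[-\pi,\pi]^d}\frac{\hat S(p)}{\sigma-\hat S(p)}\,\frac{dp}{(2\pi)^d}.$$

**Example 2.** Sums of admissible profiles are admissible, and so are the following.

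1. The profile $u^{|x|}$ with $0<u<1$. It is a tensor product of one-dimensional profiles with positive Fourier transform. Their periodizations are proportional to $u^t+u^{L-t}$, and $u^{i+j-1}+u^{L+1-i-j}$ is positive semidefinite in $(i,j)$.
2. The standard profile $(1-W^2\Delta_{\mathbb Z^d})^{-1}$ of width $W$. With respect to $\Lambda_+\cup\theta\Lambda_+$, its inverse has diagonal blocks $A$ and off-diagonal blocks $-B$ with $B\succeq0$. Its own off-diagonal block is therefore $\frac12[(A-B)^{-1}-(A+B)^{-1}]\succeq0$.

**Definition 3.** The *band matrix* $H=(H_{xy})_{x,y\in\Lambda}$ is centered Gaussian. It is either symmetric ($\beta=1$) or Hermitian ($\beta=2$), with
$$\mathbb E H_{xy}H_{x'y'}=S(x-y)\left(\delta_{xy'}\delta_{yx'}+\mathbf 1_{\beta=1}\delta_{xx'}\delta_{yy'}\right).$$
Its *characteristic correlation function* is $h_k(c_1,\dots,c_k)=\mathbb E\prod_r\det(H+c_rId)$. We write
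$$Z=\mathbb E\det(H)^k,\qquad D(z)=\det(H+z/n),\qquad G(z)=(H+z/n)^{-1}.$$
The *weighted law* is $d\mathbb P_k=Z^{-1}\det(H)^k\,d\mathbb P$, with expectation $\mathbb E_k$.

**Definition 4.** Let $V$ be the space of $k\times k$ Hermitian matrices over $\mathbb C$ if $\beta=2$ and over the quaternions if $\beta=1$. On $V$, $\operatorname{tr}$ and $\det$ are the sum and the product of the $k$ eigenvalues, and the inner product $A\cdot B$ is given by $|A|^2=\operatorname{tr}A^2$. Let $\Sigma=\operatorname{diag}(Id_{k/2},-Id_{k/2})$ and
$$\Psi(\xi)=\int e^{i\operatorname{diag}(\xi)\cdot U\Sigma U^*}\,dU,\qquad\xi\in\mathbb C^k,$$
where $dU$ is the Haar probability measure on $U(k)$ or $Sp(k)$, respectively.

For the GUE and GOE, where $S\equiv1/n$, we have $h_k(\xi/n)/Z\to\Psi(\xi)$ [4]. If $k=2$ and $s=\xi_1-\xi_2$, then $\Psi=\sin(s)/s$ for $\beta=2$ and $\Psi=3(\sin s-s\cos s)/s^3$ for $\beta=1$.

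For band matrices with $d=1$ and $k=2$, T. Shcherbina [18, 19] proved these limits throughout the bulk when $W^2\ge n^{1+\varepsilon}$. M. and T. Shcherbina [16] showed that the Hermitian limit is trivial when $W^2\ll n$. For $d\ge3$, universal eigenvalue statistics are known when $W$ grows like a power of $L$ [6], and for the Anderson model when the disorder vanishes like a suitable power of $L$ [24]. At fixed small disorder, the preprint [13] establishes absolutely continuous spectrum for the Anderson model. Our aim is to obtain exact local limits when the volume is the only parameter which changes.

### 1.2 Main results

Fix an admissible profile $S_0$ and $\delta>0$. For $a\in[0,\delta]^{\mathbb N}$, let
$$S_a=S_0+\sum_{j\ge1}a_jY_j,\qquad Y_j(x)=2^{-j(|x|+1)}.$$
The perturbation is at most $\delta\,2^{-|x|}$ and does not depend on $L$. "Almost every $a$" refers to independent uniform coordinates.

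**Theorem 5 (Symmetric and Hermitian matrices).** *Let $d\ge3$. For almost every $a$, every even $k\ge2$, and $\beta\in\{1,2\}$, there is an $m=m(S_a,k,\beta)\ge0$ such that the band matrix with profile $S_a$ satisfies*
$$\lim_{L\to\infty,\ L\text{ even}}\frac{h_k(\xi_1/n,\dots,\xi_k/n)}{h_k(0,\dots,0)}=\Psi(m\xi)$$
*locally uniformly in $\xi\in\mathbb C^k$. Moreover,*
$$\sigma m^2\ge1-\frac{\dim V}{k}\,g(S_a),\tag{1}$$
*where $\dim V/k$ equals $k$ for $\beta=2$ and $2k-1$ for $\beta=1$.*

**Corollary 6.** *If $S_0=(1-W^2\Delta_{\mathbb Z^d})^{-1}$, $W^2\ge k$, and $\delta$ is small enough in terms of $k$ and $d$, then $m>0$ in Theorem 5.*

Indeed, $g(S_0)=W^{-2}(-\Delta_{\mathbb Z^d})^{-1}_{00}<0.26\,W^{-2}$ by Watson's integral. Also $\sigma-\hat S_a\ge1-\hat S_0$, so $1+g(S_a)\le\sigma(1+g(S_0))$ with $\sigma=1+O(\delta)$.

Theorem 5 gives only the first $k$ moments of $D(z)/D(0)$ under $\mathbb P_k$. For Hermitian matrices, we find the whole limiting law.

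**Theorem 7 (Hermitian matrices).** *Let $d\ge3$, $\beta=2$, and let $k\ge4$ be even. For almost every $a$, if $m>0$ then the following holds under $\mathbb P_k$ as $L\to\infty$ through even values. The random entire function $D(z)/D(0)$ converges in law to the same limit as for the $\det^k$-weighted GUE with entries of variance $1/(m^2n)$. In particular, the rescaled eigenvalues $mn\lambda$ converge to the determinantal process with kernel*
$$\frac{\varphi_{k/2}(x)\varphi_{k/2-1}(y)-\varphi_{k/2-1}(x)\varphi_{k/2}(y)}{\pi(x-y)},\qquad\varphi_l(x)=x\,j_l(x),$$
*where $j_l$ is the spherical Bessel function. The corresponding unit eigenvectors $\psi_\lambda$ are extended:*
$$\mathbb E_k\sum_{|\lambda|\le R/n}\ \sum_x|\psi_\lambda(x)|^k\le CR^kn^{1-k/2}.\tag{2}$$

This is the microscopic spectrum which Verbaarschot and Zahed [22] proposed for three-dimensional QCD with $k$ flavors.

**Remark 8.** Reflection positivity restricts us to zero energy. The null set of parameters is removed to avoid coexisting phases with different values of $m$, and we do not prove the theorems at $a=0$. Theorem 7 concerns $\mathbb P_k$ and makes no claim about the unweighted law.

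### 1.3 Organization

The proofs compare two ways of adding noise to $H$. The first is *local* and has variance of order $1/n$ on nearby entries. The second is *flat* and has variance of order $1/n^2$ on all entries. For a generic profile, local noise asymptotically multiplies all our averages by the same constant. By reflection positivity, flat noise then does the same, and this invariance determines the limits.

Section 2 collects the tools. Sections 3 and 4 prove Theorems 5 and 7, respectively.

We borrow several ideas. Infrared bounds come from [7, 8], and Salmhofer and Seiler [15] applied them to fermions. A monotonicity similar to the one in Section 3.1 appears in [12]. The use of generic parameters follows spin glass theory [1, 14]. The positivity arguments in Section 3.3 are versions of those of Vafa and Witten [21]. Section 4 is related to the use of quantum unique ergodicity in [23] and to Johansson's saddle point analysis [10].

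## 2 Preliminaries

### 2.1 Cofactors

**Proposition 9.** *In Definition 3, replace $S(x-y)$ by any symmetric array $s_{xy}\ge0$ with $s_{xx}\ge c>0$. Let $\|\cdot\|$ be the $L^k(\mathbb P)$ norm. There is a $C=C(k,c)$ such that for all $z\in\mathbb C$,*

1. $\|D(z)G_{xy}(z)\|\le C\|D(z)\|$;
2. $\|D(z)\|\le e^{C|z|}\|D(0)\|$ *and* $Z\ge c^{kn/2}$;
3. $|\log Z(s)-\log Z(s')|\le C\sum_{x,y}|s_{xy}-s'_{xy}|$ *for any two such arrays.*

*Proof.* If $f$ is affine in $H_{xx}$, conditioning on the other entries gives $\|\partial f/\partial H_{xx}\|\le c^{-1/2}\|f\|$. We apply this to $D_x=\partial D/\partial H_{xx}=DG_{xx}$ and to $D_{xy}=\partial D_x/\partial H_{yy}$.

Write $G=A+iB$ with $A,B$ Hermitian. Since $B$ is semidefinite, $|B_{xy}|^2\le|G_{xx}G_{yy}|$. Also $\operatorname{Re}(G_{xy}G_{yx})=|A_{xy}|^2-|B_{xy}|^2$. Hence
$$|G_{xy}|^2\le2|G_{xy}G_{yx}|+4|G_{xx}G_{yy}|.$$
Together with $D^2G_{xy}G_{yx}=D_xD_y-DD_{xy}$, this proves part 1.

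The first claim of part 2 follows from $D'=\frac1n\sum_xD_x$ and Gronwall's inequality. The second follows by differentiating in all $n$ diagonal entries.

Finally, by Gaussian integration by parts, $\partial Z/\partial s_{xy}$ is the expectation of $\det(H)^k$ times a fixed quadratic form in $G_{xx},G_{xy},G_{yx},G_{yy}$ at $z=0$. Thus part 3 follows from part 1. ∎

For real $\eta$, $|D(i\eta)|$ increases with $|\eta|$. Therefore
$$\mathbb E_k|G_{xy}(i\eta)|^k\le Ce^{C|\eta|}.\tag{3}$$

### 2.2 Duality

Let $(Q_x)_{x\in\Lambda}$ be the centered Gaussian field in $V$ whose coordinates $Q^\gamma=\gamma\cdot Q$ in an orthonormal basis $\{\gamma\}$ are independent with covariance $S(x-y)$. For $B=(B_x)_{x\in\Lambda}$ in the complexification of $V$, define the polynomial
$$F(B)=\mathbb E\prod_x\det(Q_x+B_x).$$
The next identity is standard (see [4, 18, 19]). We give a proof without Grassmann variables.

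**Proposition 10.** $F(B)=\mathbb E\det\left(H\otimes Id_k+i\bigoplus_xB_x\right)$. *In particular, $h_k(c)=F(-i\operatorname{diag}c)$ and $Z=F(0)$.*

*Proof.* Let $\hat H=H\otimes Id$ and $\hat Q=\bigoplus_xQ_x$ be independent. We claim that the second directional derivatives satisfy
$$\mathbb E(\partial_{\hat H}^2+\partial_{\hat Q}^2)\det(\mathcal M)=0$$
for each fixed $\mathcal M$. Then $\mathbb E\det(\sqrt t\hat H+i\sqrt{1-t}\,\hat Q+i\bigoplus B_x)$ does not depend on $t\in[0,1]$, and the result follows from $i^{kn}=1$.

We may assume that $\mathcal M$ has an inverse $\mathcal G$, with blocks $\mathcal G_{xy}$. Let $\alpha_1,\alpha_2,\alpha_3$ be the sums over $x,y$ of $S(x-y)$ times
$$\operatorname{Tr}\mathcal G_{xy}\operatorname{Tr}\mathcal G_{yx},\qquad\operatorname{Tr}(\mathcal G_{xx}\mathcal G_{yy}),\qquad\operatorname{Tr}(\mathcal G_{xy}^2),$$
respectively. For $\beta=2$, we have $\partial_U^2\det/\det=(\operatorname{Tr}\mathcal GU)^2-\operatorname{Tr}(\mathcal GU)^2$. Its mean is $\alpha_1-\alpha_2$ for $U=\hat H$ and $\alpha_2-\alpha_1$ for $U=\hat Q$.

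For $\beta=1$, represent elements of $V$ by $2k\times2k$ complex matrices with $A=A^R:=\Omega A^T\Omega^{-1}$, where $\Omega$ is the symplectic form. Our determinant is then a Pfaffian whose square is the usual determinant, so
$$\partial_U^2\det/\det=\tfrac14(\operatorname{Tr}\mathcal GU)^2-\tfrac12\operatorname{Tr}(\mathcal GU)^2.$$
We have $\mathcal G_{yx}^R=\mathcal G_{xy}$ and $\mathbb E[Q_xAQ_y]=S(x-y)(\operatorname{Tr}(A)Id-A^R)$. The two means are $\frac12(\alpha_1-\alpha_2-\alpha_3)$ and $\frac12(\alpha_2-\alpha_1+\alpha_3)$, which cancel. ∎

### 2.3 Reflection positivity

From now on, $S$ is an admissible kernel with $S(0),S(e_1),\dots,S(e_d)\ge c$ and total mass $\sigma\le1/c$. Constants may depend on $c,k,d$ but not on $L$. Note that $\sigma-\hat S(p)\ge|p|^2/C$.

On $\Lambda_+$, we can write $Q_x=\phi_x+\psi_x$ and $Q_{\theta x}=\phi_x+\psi'_x$ with three independent Gaussian fields. Here $\phi$ has covariance $S(x-\theta y)$, while $\psi$ and $\psi'$ have covariance $S(x-y)-S(x-\theta y)$. Conditioning on $\phi$ gives
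$$\mathbb E[f\cdot\theta f]\ge0\quad\text{for real square-integrable functions } f \text{ of } (Q_x)_{x\in\Lambda_+}.\tag{4}$$
This remains true if different coordinates $Q^\gamma$ have different admissible covariances.

We use the *chessboard estimate* of Fröhlich, Israel, Lieb, and Simon [7]. For a translation invariant field satisfying (4) and bounded real functions $f_x$,
$$\Big|\mathbb E\prod_xf_x(Q_x)\Big|\le\prod_x\Big(\mathbb E\prod_yf_x(Q_y)\Big)^{1/n}.\tag{5}$$
The functions $f_x$ may change sign. For our Gaussian fields, (5) extends by truncation to functions of exponential growth.

**Definition 11.** Let $P_x^\gamma$ be the derivative with respect to $B_x$ in the direction $\gamma$. For a power series $f$ in these commuting operators, let $\langle f\rangle=(fF)(0)/Z$. For an even kernel $Y$, put
$$M=\frac1n\sum_xP_x,\qquad T_Y^\gamma=\frac1n\sum_{x,y}Y(x-y)P_x^\gamma P_y^\gamma,\qquad\Phi_n(b)=\langle e^{b\cdot M}\rangle=\frac{F(b/n)}Z.$$

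The functional $\langle\cdot\rangle$ is not positive, but it is bounded.

**Proposition 12.** $|\langle P_{x_1}^{\gamma_1}\cdots P_{x_j}^{\gamma_j}\rangle|\le C^j$. *In particular, $|\Phi_n(b)|\le e^{C|b|}$ for all complex $b$.*

*Proof.* The derivative of $F$ in question is $\mathbb E\prod_xf_x(Q_x)$, where $f_x=\det$ except at $j$ or fewer sites. At these sites $|f_x(Q)|\le Ce^{|Q|^2/4\sigma}$. Since $\hat S\le\sigma$, we have $\mathbb E\exp(\sum_y|Q_y|^2/4\sigma)\le2^{n\dim V/2}$. Now apply (5) and $Z\ge c^{kn/2}$. ∎

Let $\mathcal L_Y$ be the second order operator which generates noise with profile $Y/n$, so that $\mathbb E\mathcal L_Y\mathcal F=\frac d{ds}\mathbb E_{S+sY/n}\mathcal F\,|_{s=0}$. By Proposition 10, for $b=\operatorname{diag}(\eta_1,\dots,\eta_k)$,
$$\frac2Z\,\mathbb E\,\mathcal L_Y\prod_rD(i\eta_r)=\sum_\gamma\langle T_Y^\gamma e^{b\cdot M}\rangle.\tag{6}$$

## 3 Symmetric and Hermitian matrices

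### 3.1 Local and flat noise

Let $\flat\equiv1/n$ be the flat kernel, so that $T_\flat^\gamma=(M^\gamma)^2$. For $0<\varepsilon<1$, let $\chi_\varepsilon$ be the periodization of $(1-\varepsilon)^{|x|}$, normalized to have mass one. Put $A^\gamma=T_{\chi_\varepsilon}^\gamma-T_\flat^\gamma$.

**Proposition 13.** *Let $b\in V$, let $\gamma,\gamma'\in V$ be orthonormal, and let $L\ge1/\varepsilon$. Then*
$$|\langle A^\gamma e^{b\cdot M}\rangle|\le C\varepsilon\,e^{C|b|},\qquad|\langle A^\gamma A^{\gamma'}e^{b\cdot M}\rangle|\le C\sqrt\varepsilon\,e^{C|b|}.$$

*Proof.* For $s\in[0,1]$ and $Y\in\{\chi_\varepsilon,\flat\}$, let
$$\mathcal W=\exp\left(b\cdot M+\tfrac s2T_Y^{\gamma'}\right),\qquad\Gamma(x)=\langle P_0^\gamma P_x^\gamma\mathcal W\rangle.$$
Inserting $\mathcal W$ shifts $B$ to $b/n$ and changes the covariance of $Q^{\gamma'}$ to the admissible kernel $S+sY/n$. Let $F_s$ denote $F$ for the changed field. By Proposition 12, $|\Gamma|$ and $|\langle\mathcal W\rangle|$ are at most $K=Ce^{C|b|}$. With $\bar\Gamma=\frac1n\sum_x\Gamma(x)$,
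$$\langle A^\gamma\mathcal W\rangle=\sum_x\chi_\varepsilon(x)\Gamma(x)-\bar\Gamma=\frac1n\sum_{p\ne0}\hat\chi_\varepsilon(p)\hat\Gamma(p).\tag{7}$$
Since $\hat\Gamma$ need not be nonnegative, we bound (7) from both sides.

**Upper bound.** For $h:\Lambda\to\mathbb R$, apply (5) to
$$f_x(Q)=\det(Q+b/n+\sigma h_x\gamma)\,e^{-h_xQ^\gamma-\sigma h_x^2/2}.$$
A Gaussian shift gives
$$\mathbb E\prod_xf_x(Q_x)=F_s\big(b/n+((\sigma-S)h)\gamma\big)\,e^{-(h,(\sigma-S)h)/2}.$$
For constant $h$ this is $F_s(b/n)$, so by (5) it is largest at $h=0$. Its second derivative there is nonpositive, which is the infrared bound
$$\hat\Gamma(p)\le\frac{\langle\mathcal W\rangle}{\sigma-\hat S(p)}\le\frac{CK}{|p|^2},\qquad p\ne0.\tag{8}$$
We have $0\le\hat\chi_\varepsilon\le1$ and $\frac1n\sum_p\hat\chi_\varepsilon(p)=\chi_\varepsilon(0)\le C\varepsilon^d$. Splitting the sum at $|p|=\varepsilon$ shows that (7) is at most $CK\varepsilon^{d-2}\le CK\varepsilon$.

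**Lower bound.** Write $x=(t,x')$ and $\chi_\varepsilon(x)=\chi_1(t)\chi'(x')$, where both factors have mass one. For a positive semidefinite kernel $\rho$ in the variable $x'$, let
$$\Gamma_\rho(t)=\sum_{x'}\rho(x')\Gamma(t,x'),\qquad q_j^\rho=\tfrac14\big(\Gamma_\rho(2j-1)+2\Gamma_\rho(2j)+\Gamma_\rho(2j+1)\big),\quad1\le j<L/2.$$
Apply (4) to linear combinations of the derivatives $P_x^\gamma\prod_{y\in\Lambda_+}\det(Q_y+B_y)$. This shows that $(\Gamma(x-\theta y))_{x,y\in\Lambda_+}\succeq0$. Hence $\Gamma_\rho(i+j-1)=(w_i,w_j)$ for some vectors $w_1,\dots,w_{L/2}$. With $v_j=(w_j+w_{j+1})/2$,
$$q_j^\rho=\|v_j\|^2,\qquad\text{and}\qquad q_j^\rho=(v_{j-1},v_{j+1})\quad\text{for }1<j<L/2-1.$$
Thus $q^\rho$ is nonnegative and convex. It is also symmetric under $j\mapsto L/2-j$.

Let $\rho_0\equiv L^{1-d}$. Since $\chi'-\rho_0$ is positive semidefinite, $q_j^{\chi'}\ge q_j^{\rho_0}$. The maximum and the total variation of $\chi_1$ are $O(\varepsilon)$, so
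$$\sum_x\chi_\varepsilon(x)\Gamma(x)=2\sum_j\chi_1(2j)q_j^{\chi'}+O(K\varepsilon)\ge2\sum_j\chi_1(2j)q_j^{\rho_0}-CK\varepsilon.$$
The sequence $\chi_1(2j)$ is also convex and symmetric, so it is ordered in the same way as $q_j^{\rho_0}$. We have $2\sum_j\chi_1(2j)=1+O(\varepsilon)$, and the mean of $q^{\rho_0}$ is $\bar\Gamma+O(K/L)$. By Chebyshev's sum inequality, (7) is at least $-CK\varepsilon$.

**Conclusion.** The function $s\mapsto\langle A^\gamma\mathcal W\rangle$ is $O(K\varepsilon)$ on $[0,1]$, which gives the first claim at $s=0$. By Proposition 12, its second derivative is $O(K)$. Its derivative at zero, $\frac12\langle A^\gamma T_Y^{\gamma'}e^{b\cdot M}\rangle$, is therefore $O(K\sqrt\varepsilon)$. Subtracting the two choices of $Y$ gives the second claim. ∎

### 3.2 Generic profiles

**Proposition 14.** *If $a_1>0$, the limit $\mathcal P(a)=\lim_L\frac1n\log Z(S_a)$ exists. For almost every $a$, all of the derivatives $\tau_j=\partial\mathcal P/\partial a_j$ with $j\ge2$ exist.*

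*Proof.* Split $\Lambda$ into cubes of side $\ell$ and $O(n\ell/L)$ remaining single sites. Keep the unperiodized variances $S_a(x-y)$ inside each piece and set all others to zero. By part 3 of Proposition 9, this changes $\frac1n\log Z$ by $o_{\ell\to\infty}(1)+O(\ell/L)$. The new $Z$ is a product over the pieces, so the limit exists.

By the same proposition, $\mathcal P$ is Lipschitz in each $a_j$ with $j\ge2$. The second claim follows from Fubini's theorem. ∎

From now on, fix an $a$ with $0<a_j<\delta$ for all $j$ at which these derivatives exist for all $k$ and $\beta$. Let $S=S_a$. For $t\ge0$, let $\mathbb E^t$ and $Z_t$ refer to the admissible kernel $S+t/n^2$. By Proposition 9, $|\log(Z_t/Z)|\le Ct$.

We consider two types of test functions, where the $\eta_r$ are real (and nonzero in the second type):
$$\mathcal F=\prod_{r=1}^kD(i\eta_r)\qquad\text{and}\qquad\mathcal F=D(0)^k\prod_{r=1}^l\frac{D(0)}{D(i\eta_r)}.\tag{9}$$
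The second type is at most $D(0)^k$ in absolute value. For $t$ in a bounded interval, both types satisfy
$$|\mathbb E^t\mathcal L_Y\mathcal F|\le CZ\sum_x|Y(x)|.\tag{10}$$
For the first type, this follows from (6) and Proposition 12. For the second, it follows from (3), as each second derivative of $\mathcal F$ is $\mathcal F$ times a quadratic form in resolvent entries.

**Proposition 15.** *There are numbers $\tau(\varepsilon)$ such that for each fixed $\varepsilon\in(0,1)$, $t\ge0$, and $\mathcal F$ as in (9),*
$$\mathbb E^t\mathcal L_{\chi_\varepsilon}\mathcal F=\tau(\varepsilon)\,\mathbb E^t\mathcal F+o(Z)\qquad(L\to\infty).$$

*Proof.* Fix $j\ge2$. Let $H_e$ be the independent real coordinates of $H$ and let $v_e$ be their variances under $\mathbb E^t$. If $e$ belongs to the entry $(x,y)$, put
$$r_e=\frac{Y_j(x-y)}{S(x-y)+t/n^2}.$$
Since $S\ge a_1Y_1$, we have $r_e\le C2^{-|x-y|}$ in the torus distance, so $\sum_er_e^2\le Cn$. Differentiating the Gaussian density gives
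$$\mathbb E^t\mathcal L_{Y_j}\mathcal F=\frac1n\mathbb E^t[X\mathcal F],\qquad X=\frac12\sum_er_e\left(\frac{H_e^2}{v_e}-1\right).$$

For small $|s|$, weighting by $e^{sX}$ changes the variances to $v_e/(1-sr_e)$ and multiplies the total mass by $e^{O(s^2n)}$. The new variances differ from those of $S+sY_j$ by $O(s^2n+t)$ in total. Parts 2 and 3 of Proposition 9 give, for fixed $\eta$,
$$\limsup_L\frac1n\log\frac{\mathbb E^t[e^{sX}|D(i\eta)|^k]}Z\le\mathcal P(a+se_j)-\mathcal P(a)+Cs^2=s\tau_j+o(|s|).$$
For $\alpha,s>0$, we have
$$|X/n-\tau_j|\le\alpha+\frac1{sn}\sum_\pm e^{\pm s(X-n\tau_j)-s\alpha n}.$$
Choosing $s$ small in terms of $\alpha$ and then letting $\alpha\to0$, we obtain $\mathbb E^t[\,|X/n-\tau_j|\,|D(i\eta)|^k]=o(Z)$. By Hölder's inequality,
$$\mathbb E^t\mathcal L_{Y_j}\mathcal F=\tau_j\mathbb E^t\mathcal F+o(Z).\tag{11}$$

Now let $f_L(u)=Z^{-1}\mathbb E^t\mathcal L_{u^{|\cdot|}}\mathcal F$, and let $f_L^0$ be the same function for $\mathcal F=D(0)^k$ and $t=0$. By (10), these are locally uniformly bounded analytic functions on $|u|<1$. By (11), $f_L^0$ converges at the points $u=2^{-j}$. By Vitali's theorem, it converges on the whole disc to some $f^0$.

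Likewise, $f_L-f^0\,\mathbb E^t\mathcal F/Z$ tends to zero at these points and hence on the whole disc. Take $u=1-\varepsilon$ and normalize. ∎

### 3.3 Full correlation function

We use the following classical fact (see [5]). If $\Phi\ge0$ solves $\Delta\Phi=\kappa\Phi$ on a Euclidean space and $\Phi(0)=1$, then $\kappa\ge0$ and
$$\Phi(b)=\int e^{b\cdot X}\,\nu(dX)\tag{12}$$
for a unique probability measure $\nu$ on the sphere $|X|^2=\kappa$. (For $\kappa<0$, the spherical means of $\Phi$ would change sign. For $\kappa=0$, this is Liouville's theorem.)

*Proof of Theorem 5.* By Proposition 12, the entire functions $\Phi_n$ form a normal family. Let $\Phi$ be a subsequential limit. It is invariant under conjugation, and $\Phi\ge0$ on $V$ by (4).

**The Helmholtz equation.** We have $\Delta\Phi_n(b)=\sum_\gamma\langle T_\flat^\gamma e^{b\cdot M}\rangle$. For diagonal $b\in V$, equation (6) and Propositions 13 and 15 give
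$$\limsup_L|\Delta\Phi_n(b)-2\tau(\varepsilon)\Phi_n(b)|\le C\varepsilon e^{C|b|}.$$
At $b=0$, this shows that
$$\kappa=\lim_L\Delta\Phi_n(0)=\lim_{\varepsilon\to0}2\tau(\varepsilon)$$
exists. In particular, $\kappa$ does not depend on the subsequence. By invariance, $\Delta\Phi=\kappa\Phi$ on all of $V$. Hence (12) holds with an invariant $\nu$. Define $m\ge0$ by $\kappa=km^2$.

**The trace vanishes.** The variable $\frac1n\operatorname{Tr}H$ is Gaussian with variance $v=2S(0)/(\beta n)$ and is independent of the traceless part of $H$. Thus $c\mapsto h_k(c,\dots,c)$ is the convolution of a nonnegative function with a Gaussian of variance $v$. Its second derivative at zero is therefore at least $-Z/v$. Setting $c=\xi/n$ and passing to the limit, we obtain
$$\int(\operatorname{tr}X)^2\,d\nu\le\lim_L\frac1{n^2v}=0.$$

**The eigenvalues are $\pm m$.** For $\eta>0$, Hölder's inequality gives
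$$\mathbb E_k|D(i\eta)/D(0)|^2\le\left(\mathbb E_k|D(i\eta)/D(0)|^k\right)^{2/k}.$$
Since $|\Sigma\cdot X|\le\sqrt k\,|X|=km$, the limit of this inequality yields
$$\int e^{\eta(X_{11}-X_{22})}\,d\nu\le\left(\int e^{\eta\,\Sigma\cdot X}\,d\nu\right)^{2/k}\le e^{2m\eta}.$$
Hence $X_{11}-X_{22}\le2m$ on the support of $\nu$. By invariance, the extreme eigenvalues $x_\pm$ of any $X$ in the support satisfy $x_+-x_-\le2m$. The eigenvalues $x_1,\dots,x_k$ have mean zero and mean square $m^2$, so
$$0\le\frac1k\sum_r(x_+-x_r)(x_r-x_-)=-x_+x_--m^2\le\frac{(x_+-x_-)^2}4-m^2\le0.$$
Equality forces $x_r=\pm m$ for all $r$. The two signs occur equally often because the trace vanishes.

**Conclusion.** The measure $\nu$ is the law of $mU\Sigma U^*$. Thus all subsequential limits agree, and $h_k(\xi/n)/Z=\Phi_n(-i\operatorname{diag}\xi)$ converges to $\Psi(-m\xi)=\Psi(m\xi)$.

To prove (1), note that $Z$ is homogeneous of degree $kn/2$ in $S$. So (6) gives $\sum_\gamma\langle T_S^\gamma\rangle=k$. Separating the zero frequency and using (8) with $\mathcal W=1$,
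$$k\le\sigma\Delta\Phi_n(0)+\frac{\dim V}n\sum_{p\ne0}\frac{\hat S(p)}{\sigma-\hat S(p)}.$$
The summand is $O(|p|^{-2})$ and $d\ge3$, so the Riemann sums converge to $g(S)$. This proves (1). ∎

## 4 Hermitian matrices

In this section, $\beta=2$, $k\ge4$, and $m>0$. Let $\zeta(z)=D(z)/D(0)$.

We realize $\mathbb E^t$ by $H_t=H+\sqrt t\,H'/n$, where $H'$ is an independent GUE matrix with entries of variance one. Write $D_t(z)=\det(H_t+z/n)$. In the dual picture, this adds $\sqrt t\,Q'/n$ to every $Q_x$, where $Q'$ is a standard Gaussian in $V$. By Proposition 12 and (12),
$$\frac1Z\,\mathbb E\prod_{r=1}^kD_t(\xi_r)=\mathbb E\,\Phi_n(-i\operatorname{diag}\xi+\sqrt t\,Q')\longrightarrow e^{\kappa t/2}\,\Psi(m\xi).\tag{13}$$
We first show that weighted averages of ratios asymptotically do not depend on $t$. We then evaluate them for large $t$.

### 4.1 Stationarity

Define
$$X_Y(z,w)=\frac1n\sum_{x,y}Y(x-y)G_{xy}(z)G_{yx}(w),\qquad U_Y(z,w)=\frac1n\sum_{x,y}Y(x-y)G_{xx}(z)G_{yy}(w).$$
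We have $\mathcal L_Y=\frac1{2n}\sum_{x,y}Y(x-y)\partial_{H_{xy}}\partial_{H_{yx}}$. For $\mathcal F=\prod_rD(z_r)^{n_r}$ with integers $n_r$, this gives
$$2\mathcal L_Y\mathcal F=\mathcal F\Big(\sum_{r,r'}n_rn_{r'}X_Y(z_r,z_{r'})-\sum_rn_rU_Y(z_r,z_r)\Big).\tag{14}$$

**Proposition 16.** *For fixed $t\ge0$ and $\mathcal F$ of the second type in (9), $\ \mathbb E^t\mathcal F/Z_t-\mathbb E\mathcal F/Z\to0$.*

*Proof.* Let $Y=\chi_\varepsilon-\flat$ and let $z,w$ be purely imaginary. We apply Propositions 10 and 13 to the kernel $S+t/n^2$.

First take $b=-i\operatorname{diag}(z,w,\bar z,\bar w,0,\dots,0)$, $\gamma=(E_{12}+E_{21})/\sqrt2$, and $\gamma'=(E_{34}+E_{43})/\sqrt2$, where the $E_{rr'}$ are matrix units. The determinant in Proposition 10 factors over the index groups $\{1,2\}$, $\{3,4\}$, and the remaining indices. Differentiating it gives
$$Z_t\langle A^\gamma A^{\gamma'}e^{b\cdot M}\rangle=\mathbb E^t\left[|D(z)D(w)|^2D(0)^{k-4}\,|X_Y(z,w)|^2\right].$$
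Next take $b=-i\operatorname{diag}(z,\bar z,0,\dots,0)$ and $\gamma_\pm=(E_{11}\pm E_{22})/\sqrt2$. In the same way,
$$Z_t\langle(A^{\gamma_-}-A^{\gamma_+})e^{b\cdot M}\rangle=2\,\mathbb E^t\left[|D(z)|^2D(0)^{k-2}\,U_Y(z,\bar z)\right].$$
Since $Y$ is positive semidefinite, $|U_Y(z,z)|\le U_Y(z,\bar z)$. Also $|D(z)|,|D(w)|\ge|D(0)|$. Proposition 13 therefore gives
$$\mathbb E^t\left[D(0)^k\big(|X_Y(z,w)|+|U_Y(z,z)|\big)\right]\le C\varepsilon^{1/4}Z_t.$$

By (14) and $|\mathcal F|\le D(0)^k$, we obtain $|\mathbb E^t(\mathcal L_{\chi_\varepsilon}-\mathcal L_\flat)\mathcal F|\le C\varepsilon^{1/4}Z_t$. Using Proposition 15 and letting $\varepsilon\to0$ after $L\to\infty$,
$$\frac d{dt}\mathbb E^t\mathcal F=\mathbb E^t\mathcal L_\flat\mathcal F=\frac\kappa2\mathbb E^t\mathcal F+o(Z).$$
By (10), the error is $O(Z)$ uniformly on bounded intervals of $t$. Dominated convergence gives $\mathbb E^t\mathcal F=e^{\kappa t/2}\mathbb E\mathcal F+o(Z)$. Finally, $Z_t/Z\to e^{\kappa t/2}$ by (13). ∎

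### 4.2 Exact formulas

For $z,z_r\in\mathbb C$ and non-real $w$, define
$$\Pi_t(z_1,\dots,z_k)=\mathbb E\Big[\prod_rD_t(z_r)\,\Big|\,H\Big],\qquad K_t(z,w)=\frac1{z-w}\,\mathbb E\Big[\frac{D_t(z)}{D_t(w)}\,\Big|\,H\Big].$$
Let $\operatorname{Vd}$ denote the Vandermonde determinant. Put $\tilde z_r=z_r+i\sqrt t\,g_r$, $\tilde z=z+i\sqrt t\,g$, and $\tilde w=w+\sqrt t\,g'$, where $g_r,g,g'$ are independent standard real Gaussians with expectation $\mathbb E'$.

**Proposition 17.** *We have*
$$\operatorname{Vd}(z)\,\Pi_t(z)=\mathbb E'\Big[\operatorname{Vd}(\tilde z)\prod_rD(\tilde z_r)\Big],\qquad K_t(z,w)=\frac1{z-w}+\mathbb E'\,\frac{D(\tilde z)/D(\tilde w)-1}{\tilde z-\tilde w}.\tag{15}$$
*Moreover, for distinct $z_1,\dots,z_{k+l},w_1,\dots,w_l$ with the $w_s$ non-real,*
$$\mathbb E\Big[\frac{\prod_{r\le k+l}D_t(z_r)}{\prod_{s\le l}D_t(w_s)}\,\Big|\,H\Big]=\sum_{I\subseteq[k+l],\,|I|=k}c_I(z,w)\,\det[K_t(z_r,w_s)]_{r\notin I,\,s\le l}\ \Pi_t(z_I),\tag{16}$$
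*where $c_I=\pm\operatorname{Vd}(z_I)\prod_{r,s}(z_r-w_s)/(\operatorname{Vd}(z)\operatorname{Vd}(w))$ and the sign depends only on $I,k,l$.*

*Proof.* Let $f=D'/D$. By the resolvent identity, $X_\flat(z,w)=-\frac{f(z)-f(w)}{z-w}$ and $U_\flat(z,z)=f(z)^2$. Substituting these into (14) shows that each of the functions
$$v=\operatorname{Vd}(z)\prod_rD(z_r)\qquad\text{and}\qquad v=\frac{D(z)/D(w)-1}{z-w}$$
satisfies $2\mathcal L_\flat v=(\partial_w^2-\sum_r\partial_{z_r}^2)v$. Thus the conditional mean of $v(H_s,z+i\sqrt{t-s}\,g,w+\sqrt{t-s}\,g')$ is constant for $s\in[0,t]$. This proves (15).

Given $H$, the eigenvalues of $H_t$ form a polynomial ensemble: their density has the form $\operatorname{Vd}(\lambda)\det[\phi_j(\lambda_i)]$ [10]. For every such ensemble, Akemann, Strahov, and Würfel [2] proved that, with equally many $z$'s and non-real $w$'s,
$$\det\Big[\frac1{z_r-w_s}\Big]\,\mathbb E\prod_r\frac{D(z_r)}{D(w_r)}=\det\Big[\frac1{z_r-w_s}\,\mathbb E\frac{D(z_r)}{D(w_s)}\Big].$$
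Use this with $k+l$ variables of each kind. Expand the right side along its last $k$ columns and apply the same formula to the $k\times k$ minors. Divide by the Cauchy determinant on the left, multiply by $\prod_{s>l}(w_s/n)^n$, and let $w_s\to i\infty$ for $s>l$. The ratios of Cauchy determinants tend to $c_I$, which gives (16). ∎

### 4.3 Large times

Here constants do not depend on $t$. By Proposition 9, there is a $C_1\ge m$ such that $\mathbb E_k|\zeta(z)|^k\le e^{k(C_1-1)|z|}$. By Theorem 5, $\lim_L\mathbb E_k|\zeta(z)|^k\le e^{km|\operatorname{Im}z|}$, and the convergence is locally uniform. Define
$$\omega(z)=\begin{cases}e^{m|\operatorname{Im}z|}&|z|\le t^2,\\e^{C_1|z|}&|z|>t^2,\end{cases}\qquad\mathcal A=\sup_z\frac{|\zeta(z)|}{\omega(z)},\qquad\phi(z)=e^{imz}\zeta(z).$$
The submean inequality for $|\zeta|^k$ on unit discs gives $\limsup_L\mathbb E_k\mathcal A^k\le Ct^4$.

**Definition 18.** We call $H$ *good* if $|\phi(z_0)|\ge t^{-k-2}\mathcal A$ for some $z_0$ with $|z_0-imt|\le mt/2$. Otherwise, we call $H$ *bad*.

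**Proposition 19.** *Fix $R>0$ and a purely imaginary $w\ne0$. The following hold for all large $t$.*

1. $\displaystyle\limsup_L\ Z_t^{-1}\,\mathbb E\Big[\mathbf 1_{\rm bad}\sup_{|z_r|\le R}|\Pi_t(z)|\Big]\le Ct^{4-2k}$.
2. *If $H$ is good and $|z|\le R$, then $|K_t(z,w)-K(z,w)|\le C\log(t)/t$, where*
$$K(z,w)=\frac{e^{\mp im(z-w)}}{z-w}\qquad\text{for }\pm\operatorname{Im}w>0.$$

*Proof.* **Bad matrices.** We have
$$e^{m|\eta|-\eta^2/2t}=e^{m^2t/2}\,e^{-(|\eta|-mt)^2/2t}.\tag{17}$$
Use the definition of a bad matrix within distance $mt/2$ of $\pm imt$, and use $|\zeta|\le\mathcal A\omega$ elsewhere. For bounded $z$, this gives
$$\mathbb E'\big[(1+|\tilde z|)^k|\zeta(\tilde z)|\big]\le C\mathcal At^{-2}e^{m^2t/2}.$$
By (15), $|\Pi_t(z)|\le CD(0)^k\mathcal A^kt^{-2k}e^{\kappa t/2}$ when $|z_r|=R+r$ for all $r$. By the maximum principle, the same bound holds when $|z_r|\le R$. Part 1 follows by taking expectations and using (13).

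**Good matrices.** By conjugation, we may assume that $\operatorname{Im}w>0$. Let
$$v(z,w)=\frac{\phi(z)/\phi(w)-1}{z-w}.$$
The integrand in the second formula of (15) equals
$$e^{-im(\tilde z-\tilde w)}\,v(\tilde z,\tilde w)+\frac{e^{-im(\tilde z-\tilde w)}-1}{\tilde z-\tilde w}.$$
The second term is entire in $\tilde z-\tilde w$, and $ig-g'$ is rotation invariant. Its mean is therefore its value at $z-w$. In the first term, we shift $g$ by $m\sqrt t$ and $g'$ by $im\sqrt t$. We obtain
$$K_t(z,w)-K(z,w)=e^{-im(z-w)}\,\mathbb E'\,v(\tilde z+imt,\tilde w+imt).$$
Since $\zeta$ is a polynomial with real zeros, we may bend the contour of $g'$ to $\{s+i|s|/2:s\in\mathbb R\}$. It remains to bound
$$\iint|v(z',w')|\,e^{-(\eta-mt)^2/2t}\,e^{-3s^2/8}\,\frac{d\eta\,ds}{\sqrt t},\tag{18}$$
where $z'=z+i\eta$ and $w'=w+imt+\sqrt t\,(s+i|s|/2)$.

The function $\log(\mathcal A/|\phi|)$ is nonnegative and harmonic on the upper half-disc of radius $t^2$. It is at most $(k+2)\log t$ at $z_0$. By Harnack's inequality, for each compact subset $\mathcal K$ of the open upper half-plane,
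$$t^{-C}\mathcal A\le|\phi|\le\mathcal A\qquad\text{and}\qquad|\phi'/\phi|\le C\log(t)/t\qquad\text{on }t\mathcal K.\tag{19}$$

For $\rho=|w'|\ge mt$, we have $|\zeta(i\rho)|\ge|\zeta(imt)|\ge\mathcal A$. Apply Harnack's inequality to $\log(\mathcal Ae^{2C_1\rho}/|\zeta|)$ on the half-disc of radius $2\rho$. As $\operatorname{Im}w'\ge|\operatorname{Re}w'|/2$, this gives $|\phi(w')|\ge\mathcal Ae^{-C|w'|}$. We use this bound when $|s|$ exceeds a large constant times $\sqrt t$, and (19) otherwise. In both cases,
$$|\phi(imt)/\phi(w')|\le Ce^{s^2/8}.\tag{20}$$
For the other variable, (17) gives
$$\frac{|\phi(z')|}{|\phi(imt)|}\,e^{-(\eta-mt)^2/2t}\le C\,\frac{|\zeta(z')|e^{-m|\eta|}}{|\phi(imt)|}\,e^{-(|\eta|-mt)^2/2t}.\tag{21}$$
By (19) and $|\zeta(\bar z')|=|\zeta(z')|$, the fraction on the right is $O(1)$ when $||\eta|-mt|\le t^{2/3}$. It is always at most $t^C\omega(z')e^{-m|\eta|}$.

If $|z'-w'|\le1$, both points are within $O(1)$ of $imt$, so $|v|\le C$ by (19). Otherwise $|v|\le1+|\phi(z')/\phi(w')|$. We now split (18) into three parts.

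- If $|s|>t^{1/6}$ or $||\eta|-mt|>t^{2/3}$, the contribution is $O(e^{-t^{1/4}})$ by (20) and (21).
- If $|s|\le t^{1/6}$ and $|\eta-mt|\le t^{2/3}$, then $|v|\le C\log(t)/t$ by (19).
- If $|s|\le t^{1/6}$ and $|\eta+mt|\le t^{2/3}$, then $|z'-w'|\ge mt$, so the contribution is $O(1/t)$ by (20) and (21).

This proves part 2. ∎

### 4.4 Full limiting law

*Proof of Theorem 7.* Fix distinct nonzero purely imaginary numbers $w_1,\dots,w_l$. Let $\mathbb T$ be the torus $\{|z_r|=R_0+r,\ r\le k+l\}$, where $R_0>\max_s|w_s|$. The functions $c_I$ and $K(z_r,w_s)$ are bounded on $\mathbb T$. Let $\Theta(w)$ be the average over $\mathbb T$ of
$$\sum_Ic_I(z,w)\det[K(z_r,w_s)]_{r\notin I,\,s\le l}\,\Psi(mz_I).$$

The left side of (16) is entire in $z$, so its value at $z=0$ is its average over $\mathbb T$. This value is $\mathbb E[\mathcal F(H_t)\mid H]$ for $\mathcal F=D(0)^k\prod_s\zeta(w_s)^{-1}$, and it is at most $\Pi_t(0)$ in absolute value. By part 1 of Proposition 19, bad matrices contribute $O(t^{4-2k})Z_t$ to its expectation.

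For good matrices, we replace $K_t$ by $K$ in (16). By Hölder's inequality and Proposition 9, $\mathbb E|\Pi_t(z_I)|\le CZ_t$ on $\mathbb T$, with $C$ independent of $t$. The replacement therefore costs $O(\log(t)/t)Z_t$. We then restore the bad matrices using part 1 again, and apply (13). Since $k\ge4$,
$$\limsup_L|\mathbb E^t\mathcal F/Z_t-\Theta(w)|\le C\log(t)/t.$$
By Proposition 16, the left side does not depend on $t$. Hence
$$\lim_L\mathbb E_k\prod_s\zeta(w_s)^{-1}=\Theta(w).\tag{22}$$

By Proposition 9, the laws of $\zeta$ under $\mathbb P_k$ are tight for locally uniform convergence. The variables $1/\zeta(i\eta)$ are bounded by one, continuous in $\eta$, and closed under conjugation. Thus (22) determines all of their joint moments in any subsequential limit. This determines the law of the limit, so $\zeta$ converges in law.

The GUE with entries of variance $1/(m^2n)$ is itself a polynomial ensemble, so it satisfies (16) without conditioning. For this ensemble, the normalized products converge to $\Psi(m\xi)$ and the single ratios converge to $(z-w)K(z,w)$, locally uniformly [4, 20]. Hence it also satisfies (22) and has the same limit. By Hurwitz's theorem, the two eigenvalue processes have the same limit. For the weighted GUE, this limit is the determinantal process in the statement [11].

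Finally,
$$\sum_{|\lambda|\le R/n}|\psi_\lambda(x)|^2\le\frac{R^2}{n^2}\sum_y|G_{xy}(0)|^2.$$
Raising this to the power $k/2$, applying (3), and summing over $x$ proves (2). ∎
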